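\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\begin{document}

\title{Two-Way Wiretap Channel under Mixed Secrecy:\\ A Short Proof by Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discrete memoryless two-way wiretap channel with independent uniform messages under strong mixed secrecy: the total information leaked about User~1's message must vanish, while User~2's message is neither protected nor handed to the eavesdropper. We give a short proof of the adaptive achievable region of Chen and Hayashi. The users repeat one ordinary two-way code and hash the two indices exchanged in each round, and User~1 adds the hash to its next message. The rounds of this code are exactly independent and identically distributed, decoding errors included, so one application of the chain rule bounds the total leakage. The proof needs no channel resolvability, message splitting, ideal-key process or Fourier--Motzkin elimination. It gives exponentially small error and leakage for each fixed number of rounds, and it shows that the sum-rate constraint of the known region can be deleted. On a family of binary channels, the resulting region is strictly larger and equals the capacity region.
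\end{abstract}

\begin{IEEEkeywords}
two-way wiretap channel, one-sided secrecy, strong secrecy, adaptive coding, privacy amplification.
\end{IEEEkeywords}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon1961}, two users transmit and receive at the same time, and each may adapt its input to what it has received. Adding an eavesdropper, as Wyner \cite{Wyner1975} did for the one-way channel, gives the two-way wiretap channel (TW-WC). Secrecy is called weak if the leakage per channel use vanishes, and strong if the total leakage vanishes.

Tekin and Yener \cite{TY2008} studied the TW-WC with non-adaptive codes. Adaptive codes in which one user sends the other a key for a later one-time pad \cite{Shannon1949} were analyzed by El~Gamal \emph{et al.} \cite{GKYG2013} under weak secrecy, and by Pierrot and Bloch \cite{PB2011} under strong secrecy. Exponential bounds were given in \cite{HC2024,CH2025}. Qi \emph{et al.} \cite{QCVT2016,QCVT2017} treated weak one-sided secrecy, where only User~1's message is confidential.

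Chen and Hayashi \cite{CH2026} recently treated strong one-sided, or mixed, secrecy. Their main result \cite[Lemma~9]{CH2026} is the achievability of the region $\mathcal R_{\rm A}$ recalled in \eqref{eq:RA} below. Their code splits User~1's message in two, and protects one part by wiretap coding and the other by a key from User~2. The analysis applies a multiple-access resolvability bound conditionally on the past, runs a leakage recursion for an ideal process with error-free keys, couples that process to the actual one, and eliminates the auxiliary rates. The extended version \cite{HC2026}, which is the only other treatment we know, has the same steps.

In this paper, we prove the result from two observations. First, after one use of any reliable two-way code, both users know both transmitted indices, and a hash of the pair can serve as a key. If User~1 encrypts its whole next message with this key, no wiretap code is needed and no message has to be split. Second, a fresh uniform message makes the ciphertext uniform and independent of the past, whether or not the key was computed correctly. The rounds of the actual code are therefore independent and identically distributed (i.i.d.), and the multiround analysis is a single chain rule. Since User~2 spends no rate on a key, we obtain $\mathcal R_{\rm A}$ without its sum-rate constraint (Theorem~\ref{thm:main}). Apart from elementary inequalities, the only result we quote is Gallager's random coding bound.

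The individual tools are known. Our hashing estimate is a form of privacy amplification \cite{BBCM1995,Hayashi2011}, which was applied to the index of an ordinary channel code in \cite{HM2010}. Extracting a key from one block to encrypt the next is standard for wiretap channels with feedback or state \cite{AC2006,CE2012,BPS2019,HS2019}. In particular, Han and Sasaki \cite{HS2019} expand the leakage backwards in time and note that the ciphertext is uniform even if the key is not. Using one message as a key for another is familiar from individual secrecy \cite{CKS2017}, and the key rate that we extract is the sum-rate bound of \cite{GKYG2013,PB2011}. Our contribution is to hash the pair of indices, ciphertext included, and to analyze the resulting code through its i.i.d.\ rounds.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:NA} builds the code for one round, and Section~\ref{sec:A} chains the rounds and proves the theorem. Section~\ref{sec:comp} compares the regions, and Section~\ref{sec:concl} concludes. The Appendix, which the theorem does not use, verifies the particular codes of \cite{CH2026} as well.

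\section{Channel Model and Preliminaries}\label{sec:model}

\subsection{Formulation}

The channel $P_{Y_1Y_2Z|X_1X_2}$ is memoryless and has finite alphabets. User~$i$ sends $X_i$ and receives $Y_i$, and the eavesdropper receives $Z$. We use natural logarithms.

In a code of length $N$, the messages $M_1,M_2$ are independent and uniform on sets $\mathcal M_1,\mathcal M_2$, and each user has independent private randomness. An \emph{adaptive} encoder computes each input from the user's message, randomness and earlier outputs. A \emph{non-adaptive} encoder ignores the outputs. User~$i$ estimates the other message from $(M_i,X_i^N,Y_i^N)$, and $P_e$ is the probability that at least one estimate is wrong. The code is known to the eavesdropper.

A rate pair is \emph{achievable under strong mixed secrecy} if there are codes for all sufficiently large $N$ whose rates $N^{-1}\log|\mathcal M_i|$ converge to that pair and for which
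\begin{equation}\label{eq:ach}
P_e\to0,\qquad I(M_1;Z^N)\to0.
\end{equation}

\subsection{Preliminaries}

Let $\mathcal Q$ be the set of distributions $P=P_{V_1}P_{V_2}P_{X_1|V_1}P_{X_2|V_2}$ on finite alphabets. As in \cite{CH2026}, but with the argument $P$ omitted, we write
\begin{gather*}
A=I(Y_2;V_1|X_2),\qquad B=I(Y_1;V_2|X_1),\\
C=I(Z;V_1),\quad D=I(Z;V_2),\quad E=I(Z;V_1,V_2).
\end{gather*}
Let $\mathcal Q_{\rm F}$ consist of the $P\in\mathcal Q$ with $C<A$, $D<B$ and $E<A+B$. The region $\mathcal R_{\rm A}$ of \cite{CH2026} is the closed convex hull of the union over $P\in\mathcal Q_{\rm F}$ of
\begin{align}
\mathcal R_{\rm A}(P)=\{&(R_1,R_2)\in\mathbb R_+^2:\ R_1\le A,\ R_2\le B,\notag\\
&R_1\le A+B-E,\notag\\
&R_1+R_2\le A+B-C\}.\label{eq:RA}
\end{align}

For a pair $(V,Y)$ and $s\in(0,1]$, we use the R\'enyi mutual informations
\begin{align*}
I^{\downarrow}_{\frac1{1+s}}(Y;V)&=-\frac1s\log\sum_y\Big(\sum_vP(v)P(y|v)^{\frac1{1+s}}\Big)^{1+s},\\
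I^{\uparrow}_{1+s}(Y;V)&=\frac1s\log\Ex\Big[\Big(\frac{P(Y|V)}{P(Y)}\Big)^{s}\Big].
\end{align*}
Both tend to $I(Y;V)$ as $s\downarrow0$. Put
\begin{gather*}
A_s=I^{\downarrow}_{\frac1{1+s}}(X_2,Y_2;V_1),\quad
B_s=I^{\downarrow}_{\frac1{1+s}}(X_1,Y_1;V_2),\\
E_s=I^{\uparrow}_{1+s}(Z;V_1,V_2).
\end{gather*}
Since $(V_1,X_1)$ and $(V_2,X_2)$ are independent, $(A_s,B_s,E_s)$ tends to $(A,B,E)$.

Gallager's bound \cite[Sec.~5.6]{Gallager1968} is the following statement. Draw $L$ codewords independently from $P_V^n$ and send one of them over the memoryless channel $P_{Y|V}$. Then, for every $s\in(0,1]$, the mean error probability of maximum-likelihood (ML) decoding is at most
\begin{equation}\label{eq:gallager}
L^s\exp\big(-nsI^{\downarrow}_{\frac1{1+s}}(Y;V)\big).
\end{equation}

\section{Non-Adaptive Coding}\label{sec:NA}

This section constructs a code for one round of $n$ channel uses. It does not try to hide either index. It only delivers them and leaves the users with a common key. Boldface letters denote sequences of length $n$.

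\subsection{Code construction}

Fix $P\in\mathcal Q$ and rates such that
\begin{equation}\label{eq:rates}
\begin{gathered}
0<R_1<\bar R_1<A,\qquad 0<R_2<\bar R_2<B,\\
R_1<\bar R_1+\bar R_2-E.
\end{gathered}
\end{equation}
Let $G_i$ be the group of integers modulo $\lceil e^{nR_i}\rceil$, and let $\mathcal O_i$ be a set of size $\lceil e^{n(\bar R_i-R_i)}\rceil$. The index set of User~$i$ is $\mathcal W_i=G_i\times\mathcal O_i$, so that $e^{n\bar R_i}\le|\mathcal W_i|\le4e^{n\bar R_i}$. Write $\mathcal W=\mathcal W_1\times\mathcal W_2$.

\noindent\emph{Codebook Generation:}
Draw a codeword $\mathbf v_i(w_i)$ from $P_{V_i}^n$ for each $w_i\in\mathcal W_i$ and $i=1,2$. Draw a hash value $f(w)$ uniformly from $G_1$ for each $w\in\mathcal W$. All draws are independent.

\noindent\emph{Encoding:}
Given its index $W_i$, User~$i$ passes $\mathbf v_i(W_i)$ through $P_{X_i|V_i}^n$ and transmits the result $\mathbf X_i$.

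\noindent\emph{Decoding:}
User~2 computes $\hat W_1$ from $(\mathbf X_2,\mathbf Y_2)$ by the ML rule for the channel $P_{X_2Y_2|V_1}$. User~1 computes $\hat W_2$ symmetrically. The two users estimate the key $K=f(W_1,W_2)$ by
\begin{equation}\label{eq:keys}
K_1=f(W_1,\hat W_2),\qquad K_2=f(\hat W_1,W_2).
\end{equation}

\subsection{Exponential evaluation}

A realization of the codebooks and of $f$ is called a \emph{one-round code}. For such a code, with $W=(W_1,W_2)$ uniform on $\mathcal W$, define
\begin{align}
\varepsilon&=\Pr\{(\hat W_1,\hat W_2)\ne W\},\label{eq:eps}\\
\delta&=\log|G_1|-H(K_1|\bZ).\label{eq:delta}
\end{align}
Note that $\delta$ concerns the key that User~1 actually computes. By \eqref{eq:rates}, we can fix $s\in(0,1]$ so small that, with $\rho=s/(1+s)$,
\begin{align}
\gamma=\min\{&s(A_s-\bar R_1),\ s(B_s-\bar R_2),\notag\\
&\rho(\bar R_1+\bar R_2-R_1-E_s)\}>0.\label{eq:gamma}
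\end{align}

\begin{lemma}\label{lem:one}
Under \eqref{eq:rates} and \eqref{eq:gamma}, there are one-round codes with $\varepsilon=O(e^{-n\gamma})$ and $\delta=O(ne^{-n\gamma})$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: Decoding.}
Averaged over User~2's codebook, $\mathbf X_2$ has law $P_{X_2}^n$ and is independent of User~1's codebook, index and input. Hence $(\mathbf X_2,\mathbf Y_2)$ is the output of the memoryless channel $P_{X_2Y_2|V_1}$ with input $\mathbf v_1(W_1)$. Applying \eqref{eq:gallager} in this direction and in the other one gives
\begin{equation}\label{eq:meaneps}
\Ex\varepsilon\le|\mathcal W_1|^se^{-nsA_s}+|\mathcal W_2|^se^{-nsB_s},
\end{equation}
which is $O(e^{-n\gamma})$.

\textit{Step 2: Hashing.}
Let $p$ be the law of $(W,\bZ)$ given the codebooks. It does not depend on $f$. The nonnegative quantity $\delta_0=\log|G_1|-H(K|\bZ)$ equals
\[
\sum_{w,\mathbf z}p(w,\mathbf z)\log\Big(|G_1|\sum_{w':f(w')=f(w)}p(w'|\mathbf z)\Big).
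\]
Each $w'\ne w$ enters the inner sum with probability $1/|G_1|$. Jensen's inequality for the average over $f$ therefore gives
\begin{align}
\Ex\delta_0&\le\Ex\log\big(1+|G_1|\,p(W|\bZ)\big)\notag\\
&\le\rho^{-1}|G_1|^\rho\,\Ex\big[p(W|\bZ)^\rho\big],\label{eq:pa}
\end{align}
where we used $\rho\log(1+x)\le\log(1+x^\rho)\le x^\rho$. By Bayes' rule, $p(W|\bZ)=ab/|\mathcal W|$, where
\[
a=\frac{p(\bZ|W)}{P_Z^n(\bZ)},\qquad b=\frac{P_Z^n(\bZ)}{p(\bZ)}.
\]
We have $\Ex b\le\sum_{\mathbf z}P_Z^n(\mathbf z)=1$. The numerator of $a$ is $P^n_{Z|V_1V_2}(\bZ|\mathbf v_1(W_1),\mathbf v_2(W_2))$. Over the ensemble, the two transmitted codewords and $\bZ$ have joint law $P_{V_1V_2Z}^n$, so $\Ex a^s=e^{nsE_s}$. Since $s(1-\rho)=\rho$, H\"older's inequality gives
\[
\Ex[(ab)^\rho]\le(\Ex a^s)^{1-\rho}(\Ex b)^\rho\le e^{n\rho E_s}.
\]
Substituting into \eqref{eq:pa}, we obtain
\[
\Ex\delta_0\le\frac1\rho\Big(\frac{|G_1|e^{nE_s}}{|\mathcal W|}\Big)^{\rho}=O(e^{-n\gamma}).
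\]

\textit{Step 3: Choice of the code.}
Choose a realization for which $\varepsilon+\delta_0$ is at most its mean. We have $H(K|\bZ)\le H(K_1|\bZ)+H(K|K_1)$ and $\Pr\{K_1\ne K\}\le\varepsilon$. Once $\varepsilon\le1/2$, Fano's inequality gives
\[
\delta\le\delta_0+h_2(\varepsilon)+\varepsilon\log|G_1|=O(ne^{-n\gamma}),
\]
where $h_2$ is the binary entropy function.
\end{IEEEproof}

\section{Adaptive Coding}\label{sec:A}

\subsection{Code construction}

Fix a one-round code and use it in each of $T\ge2$ rounds. The argument $[t]$ marks a variable of round $t$. The message of User~$i$ is $M_i=M_i[2:T]$, which is uniform on $G_i^{T-1}$.

\noindent\emph{Encoding:}
In round~1, User~$i$ draws $W_i[1]$ uniformly from $\mathcal W_i$. In round $t\ge2$, it draws $O_i[t]$ uniformly from $\mathcal O_i$, and the indices are
\begin{equation}\label{eq:enc}
\begin{aligned}
W_1[t]&=\big(M_1[t]+K_1[t-1],\ O_1[t]\big),\\
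W_2[t]&=\big(M_2[t],\ O_2[t]\big).
\end{aligned}
\end{equation}
Here $K_1[t-1]$ is User~1's key \eqref{eq:keys} from the preceding round. Only User~1 adapts.

\noindent\emph{Decoding:}
User~1 outputs the first coordinate of $\hat W_2[t]$. User~2 outputs the first coordinate of $\hat W_1[t]$ minus $K_2[t-1]$.\footnote{This rule uses User~2's own indices, which contain private randomness. They affect the rest of the system only through $X_2^{nT}$. The decoder may therefore redraw them from their conditional law given $(M_2,X_2^{nT})$ without changing $P_e$. Fixing the randomness of this draw at its best value gives a decoder of the form required in Section~\ref{sec:model}.}

\subsection{Exponential evaluation}

\begin{lemma}\label{lem:chain}
For every one-round code and every $T\ge2$, the adaptive code satisfies
\begin{equation}\label{eq:chainbound}
P_e\le T\varepsilon,\qquad I(M_1;\bZ[1:T])\le(T-1)\delta.
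\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: The rounds are i.i.d.}
Let $\Omega[t]$ consist of the two indices, the two inputs and the three outputs of round $t$. It determines $K_1[t]$. For $t\ge2$, condition on $\Omega[1:t-1]$. Then $K_1[t-1]$ is a constant, while $M_1[t],M_2[t],O_1[t],O_2[t]$ have not been used and are still independent and uniform. By \eqref{eq:enc}, $W[t]$ is conditionally uniform on $\mathcal W$. The channel is memoryless, so $\Omega[1],\dots,\Omega[T]$ are i.i.d., with the law used in \eqref{eq:eps} and \eqref{eq:delta}.

If all indices are decoded correctly, then $K_1[t]=K_2[t]$ for all $t$ and both messages are recovered. Hence $P_e\le T\varepsilon$.

\textit{Step 2: Chain rule.}
Let $U[t]$ be the first coordinate of $W_1[t]$, so that
\[
M_1[t]=U[t]-K_1[t-1].
\]
This identity shows that $\Omega[t:T]$ determines $M_1[t+1:T]$, as well as $U[t]$. Therefore, for $2\le t\le T$,
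\begin{align}
&H\big(M_1[t]\,\big|\,M_1[t+1:T],\bZ[1:T]\big)\notag\\
&\quad\ge H\big(M_1[t]\,\big|\,\bZ[t-1],(\Omega[r])_{r\ne t-1}\big)\notag\\
&\quad=H\big(K_1[t-1]\,\big|\,\bZ[t-1],(\Omega[r])_{r\ne t-1}\big)\notag\\
&\quad=H(K_1|\bZ),\label{eq:chain}
\end{align}
where the last equality uses Step~1. Summing over $t$ gives
\[
H(M_1|\bZ[1:T])\ge(T-1)(\log|G_1|-\delta).
\]
Since $H(M_1)=(T-1)\log|G_1|$, the leakage bound follows.
\end{IEEEproof}

With the codes of Lemma~\ref{lem:one}, both quantities in \eqref{eq:chainbound} are $O(Tne^{-n\gamma})$, uniformly in $T$.

\subsection{Achievable secrecy region}

Let $\mathcal Q_+$ consist of the $P\in\mathcal Q$ with $A>0$, $B>0$ and $E<A+B$. For $P\in\mathcal Q_+$, define the rectangle
\begin{align}
\mathcal R_{\rm H}(P)=\{&(R_1,R_2)\in\mathbb R_+^2:\ R_2\le B,\notag\\
&R_1\le\min\{A,\,A+B-E\}\}.\label{eq:RH}
\end{align}
Let $\mathcal R_{\rm H}$ be the closed convex hull of the union of these rectangles.

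\begin{theorem}\label{thm:main}
For every discrete memoryless TW-WC with independent uniform messages, every pair in $\mathcal R_{\rm H}$, and in particular every pair in $\mathcal R_{\rm A}$, is achievable by adaptive codes under strong mixed secrecy. At an interior point of $\mathcal R_{\rm H}(P)$ with $P\in\mathcal Q_+$, the error probability and the leakage can be made exponentially small in the total blocklength.
\end{theorem}

\begin{IEEEproof}
\textit{Step 1: Interior points.}
Let $(r_1,r_2)$ be an interior point of $\mathcal R_{\rm H}(P)$. Fix $T$ so large that $(R_1,R_2)=\frac T{T-1}(r_1,r_2)$ is still interior. Then \eqref{eq:rates} holds for $\bar R_1$ and $\bar R_2$ slightly below $A$ and $B$.

Given $N$, put $n=\lfloor N/T\rfloor$ and run $T$ rounds of the code of Lemma~\ref{lem:one}. Send fixed symbols in the remaining $N-nT$ channel uses, whose outputs are independent of everything else. The rates $(T-1)N^{-1}\log|G_i|$ tend to $r_i$. By Lemma~\ref{lem:chain}, the error probability and the leakage are $O(Ne^{-\gamma N/T})$.

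\textit{Step 2: Time sharing and closure.}
When two codes are run one after the other with independent messages and randomness, the leakages add and the error probabilities at most add. So the achievable set is convex.

It is also closed. Given a convergent sequence of achievable pairs, choose $N_1<N_2<\cdots$ such that, at all lengths $N\ge N_k$, the $k$th pair has codes whose error, leakage and rate deviation are at most $1/k$. Use these codes for $N_k\le N<N_{k+1}$. Each rectangle is the closure of its interior, so $\mathcal R_{\rm H}$ is achievable.

\textit{Step 3: Inclusion.}
Since $C,D\ge0$, we have $\mathcal Q_{\rm F}\subseteq\mathcal Q_+$. Deleting the sum-rate constraint from \eqref{eq:RA} gives \eqref{eq:RH}. Hence $\mathcal R_{\rm A}\subseteq\mathcal R_{\rm H}$.
\end{IEEEproof}

\section{Comparisons among Achievable Regions}\label{sec:comp}

For $P\in\mathcal Q_{\rm F}$, the upper corner of $\mathcal R_{\rm H}(P)$ has sum-rate $A+B-\max\{0,E-B\}$. Thus $\mathcal R_{\rm H}(P)$ is strictly larger than $\mathcal R_{\rm A}(P)$ exactly when $C>\max\{0,E-B\}$. The gain can survive optimization over $P$ and time sharing.

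\begin{proposition}\label{prop:strict}
Let the inputs be binary, with $Y_2=X_1$ and $Y_1=X_2$. Let $Z$ be the output of an erasure channel with input $X_1$ and erasure probability $\beta\in(0,1)$. Then every pair in $\mathcal R_{\rm A}$ satisfies $R_1+R_2\le(1+\beta)\log2$, whereas $\mathcal R_{\rm H}=[0,\log2]^2$ is the capacity region under strong mixed secrecy.
\end{proposition}

\begin{IEEEproof}
For every $P\in\mathcal Q$ we have $A=I(V_1;X_1)$, $B=I(V_2;X_2)$ and $C=E=(1-\beta)A$. Hence
\[
A+B-C=\beta A+B\le(1+\beta)\log2.
\]
For uniform $V_i=X_i$, the rectangle \eqref{eq:RH} is $[0,\log2]^2$. No rate above $\log2$ is achievable, because each user receives one binary symbol per channel use.
\end{IEEEproof}

\begin{remark}
Like the codes of \cite{CH2026,HC2026}, our code relies on $M_2$ being uniform and not being given to the eavesdropper. It meets the criterion \eqref{eq:ach}, but it need not make $I(M_1;Z^N,M_2)$ small. Its exponent \eqref{eq:gamma} belongs to a different code from those of \cite{CH2026}, and we do not claim that it is larger than theirs.
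\end{remark}

\section{Conclusion}\label{sec:concl}

The adaptive region of \cite{CH2026} follows from an ordinary two-way code, one hash function and the chain rule. Each remaining constraint has a direct meaning. The bounds $R_1\le A$ and $R_2\le B$ let the indices be decoded, and $A+B-E$ is the rate of the key extracted from them. The sum-rate constraint of \cite{CH2026} is the cost of sending a separate key, and it is not needed under the mixed secrecy criterion. We do not claim that $\mathcal R_{\rm H}$ is the capacity region in general.

\appendix[The Codes of Chen and Hayashi]

In \cite{CH2026}, $\mathcal R_{\rm A}$ is attained by a specific code, called the reduced construction. That paper also attains, by non-adaptive codes and for $P\in\mathcal Q_{\rm F}$, the rectangle $\mathcal R_{\rm N}(P)$ given by $R_1\le\min\{A-C,A+B-E\}$ and $R_2\le B$. We verify both statements, to show that the argument of Lemma~\ref{lem:chain} also replaces the recursion and the coupling for the original code. By Step~2 of the proof of Theorem~\ref{thm:main}, it suffices to treat interior points for a fixed $P\in\mathcal Q_{\rm F}$.

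\textit{Step 1: Rates.}
For an interior point $(R_1,R_2)$ of $\mathcal R_{\rm N}(P)$, put $R_e=0$. For an interior point of $\mathcal R_{\rm A}(P)$, choose $R_e$ with
\[
\max\{0,R_1-A+C\}<R_e<\min\{R_1,B-R_2,B-D\}.
\]
This is possible because the three upper bounds are positive and exceed $R_1-A+C$. For the first, this is $C<A$. For the second, it is the sum-rate constraint. For the third, it follows from $R_1<A+B-E$ and from $E\ge C+D$, which holds because $V_1$ and $V_2$ are independent.

Use the random code of Section~\ref{sec:NA}, without $f$, with indices
\[
W_1=(S,U,O_1),\qquad W_2=(J,M_2,O_2)
\]
of total rates $\bar R_1$ and $\bar R_2$. Here $S$ has rate $R_1-R_e$, $M_2$ has rate $R_2$, and $U$ and $J$ lie in one cyclic group of rate $R_e$. Let $L_1$ and $L_2$ be the numbers of values of $(U,O_1)$ and $(M_2,O_2)$. Their rates are $x=\bar R_1-R_1+R_e$ and $y=\bar R_2-R_e$. In both cases, for $\bar R_1$ and $\bar R_2$ slightly below $A$ and $B$, the coordinates $O_1,O_2$ have positive rates and
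\begin{equation}\label{eq:xy}
x>C,\qquad y>D,\qquad x+y>E.
\end{equation}

\textit{Step 2: One round.}
We rederive the resolvability bound of \cite{HC2024}. For uniform indices and fixed codebooks, nonnegativity of relative entropy gives
\[
I(S,J;\bZ)\le\Ex\log\frac{p(\bZ|S,J)}{P_Z^n(\bZ)}.
\]
The numerator is an average over $L_1L_2$ pairs of codewords. Condition on the indices, on the transmitted codewords $\mathbf V_1,\mathbf V_2$ and on $\bZ$, and average over the other codewords. Sorting the pairs by which of the two transmitted indices they contain, we find that the conditional mean of the numerator is at most
\[
P_Z^n(\bZ)+\frac{P^n(\bZ|\mathbf V_1)}{L_1}+\frac{P^n(\bZ|\mathbf V_2)}{L_2}+\frac{P^n(\bZ|\mathbf V_1,\mathbf V_2)}{L_1L_2}.
\]
Jensen's inequality and $s\log(1+\sum_jx_j)\le\sum_jx_j^s$ now give
\[
\Ex I(S,J;\bZ)\le\frac1s\Big[\frac{e^{nsC_s}}{L_1^s}+\frac{e^{nsD_s}}{L_2^s}+\frac{e^{nsE_s}}{(L_1L_2)^s}\Big],
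\]
where $C_s=I^{\uparrow}_{1+s}(Z;V_1)$ and $D_s=I^{\uparrow}_{1+s}(Z;V_2)$. Take $s$ small. By \eqref{eq:xy} and \eqref{eq:meaneps}, there are codebooks for which $\varepsilon+I(S,J;\bZ)$ is exponentially small in $n$. With $R_e=0$ and $M_1=S$, this proves the non-adaptive statement.

\textit{Step 3: Several rounds.}
Use these codebooks in every round. In the reduced construction, all coordinates of round~1 are uniform and carry no message. In round $t\ge2$, User~1's message is $(S[t],M_e[t])$, the coordinates $J[t],O_1[t],O_2[t]$ are fresh and uniform, and
\[
U[t]=M_e[t]+\hat J[t-1],
\]
where $\hat J$ is User~1's estimate of $J$. User~2 decrypts with $J[t-1]$. Exactly as in Lemma~\ref{lem:chain}, the rounds are i.i.d.\ and $P_e\le T\varepsilon$.

Adjoin the dummy $S[1]$ to User~1's message, which cannot decrease the leakage. Regroup the result as $S[T]$ together with the pairs
\[
\big(S[t-1],\ U[t]-\hat J[t-1]\big),\qquad 2\le t\le T.
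\]
The variables $\Omega[t:T]$ determine $U[t]$, $S[T]$ and all pairs after the $t$th. As in \eqref{eq:chain}, the entropy of the $t$th pair given the later pairs, $S[T]$ and $\bZ[1:T]$ is therefore at least
\[
H(S,\hat J|\bZ)\ge H(S,J|\bZ)-H(J|\hat J).
\]
Also $H(S[T]\,|\,\bZ[1:T])=H(S|\bZ)$. Each pair has unconditional entropy $H(S,J)$, so the chain rule gives
\[
I(M_1;\bZ[1:T])\le T\big[I(S,J;\bZ)+H(J|\hat J)\big].
\]
For fixed $T$, this is exponentially small by Step~2 and Fano's inequality. The rate factor $(T-1)/T$ and general blocklengths are handled as in Step~1 of the proof of Theorem~\ref{thm:main}.

\end{document}
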